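# A Backward Proof for the Accelerated Noise-Tolerant Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Xu (2023) on the noisy power method with momentum, for every iteration rank $p$ at least the target rank $k$. Earlier proofs follow a matrix forward in time. We take one vector orthogonal to the last iterate and run it backward to a vector orthogonal to the first. Two telescoping estimates then reduce the theorem to one linear inequality in one unknown. The proof uses no potential function, pseudo-inverse, Chebyshev expansion of the iterates or bound on the QR factors. It also works under weaker noise conditions, which no longer involve the largest eigenvalue.

## 1 INTRODUCTION

The power method finds leading eigenvectors of a symmetric matrix by repeated multiplication and orthonormalization. When the products are privatized, distributed or computed by an inner solver, each carries an error, and one needs to know how large these errors may be. Let $A\in\mathbb R^{n\times n}$ be positive semi-definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Hardt and Price (2014) answered this question for the top-$k$ eigenspace in terms of the gap $\lambda_k-\lambda_{k+1}$. Balcan et al. (2016) showed that with $p$ columns one can use the wider gap $\lambda_k-\lambda_{q+1}$, where $k\le q\le p$.

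Momentum gives a further speedup. From a column-orthonormal $X_0\in\mathbb R^{n\times p}$, the accelerated noise-tolerant power method computes

$$X_1R_1=\tfrac12AX_0+\xi_0,\qquad X_{t+1}R_{t+1}=AX_t-\beta X_{t-1}R_t^{-1}+\xi_t\quad(1\le t<T).\tag{1}$$

Here $\beta>0$ is the momentum parameter, $\xi_t$ is the noise, and each left-hand side is a QR factorization. Xu (2023, Theorem 3.1) proved that, under two norm conditions on the noise, accuracy $\epsilon$ is reached in $\Theta(\rho^{-1/2}\log\frac1\epsilon)$ iterations, where $\rho=(\lambda_k-2\sqrt\beta)/\lambda_k$. That proof removes the normalization, expands the iterates in Chebyshev polynomials of both kinds, and substitutes the expansion into a potential containing a pseudo-inverse. It then converts the potential back to an angle, and bounds $\|R_t\cdots R_1\|$ to restore the normalization.

These steps can all be avoided. The error of $X_T$ is the largest top-$k$ component of a unit vector $w\perp X_T$, so it suffices to study one such vector. The transposed recurrence, which contains no $R_t$, carries $w$ to a vector $v\perp X_0$. Along the way, the component outside the top-$q$ eigenspace is not amplified exponentially. Since $v\perp X_0$, that component controls the rest of $v$. The top-$k$ component, on the other hand, is amplified exponentially, so it must have been exponentially small in $w$.

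The contributions are as follows.

- We turn this argument into a self-contained proof of Xu's theorem for all $k\le q\le p$, with explicit constants and the matching lower bound.
- The same proof replaces $\lambda_1$ by $\lambda_k$ in both noise conditions.
- Its lemmas also give, in a few lines, a guarantee for noise that does not decay.

Section 2 compares the available proofs. Section 3 states and proves the theorem, Section 4 treats non-decaying noise, and Section 5 concludes.

## 2 RELATED WORK

Xu et al. (2018) analyzed the momentum iteration without noise and with stochastic noise. For adversarial noise and $p\ge k$, Xu and Li (2022) obtained acceleration with an extra logarithmic factor and a third noise condition. Xu (2023) removed both, building on a potential of Gu (2015) and an argument of Balcan et al. (2016). The theorem proved here, the shape of its noise conditions and the matrices used for the lower bound come from that paper.

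The closest later work is Aguié et al. (2026). For $p=k$ they obtain the accelerated rate under much milder noise conditions, which match those of Hardt and Price, and they prove lower bounds. They also observe that Xu's first condition is needed only outside the leading eigenspace, and they trace the dependence on $\lambda_1$ to the bounds on the QR factors. Their proof follows a matrix whose norm is the tangent of the error, expands it in Chebyshev polynomials, and controls a second, coupled matrix recurrence. Their theorem does not contain Xu's: applied at rank $q$, it depends on $\lambda_q-2\sqrt\beta$, which can be arbitrarily smaller than $\lambda_k-2\sqrt\beta$. We do not reprove their sharper noise tolerance for $p=k$. Table 1 compares the arguments.

**Table 1: What each proof uses.**

| | Xu (2023) | Aguié et al. (2026) | This paper |
|---|---|---|---|
| Ranks covered | $k\le q\le p$ | $k=q=p$ | $k\le q\le p$ |
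| Object followed | unnormalized iterate | tangent matrix | one vector |
| Inverse of a projected iterate | pseudo-inverse | inverse | none |
| Chebyshev expansion of the noise | yes | yes | no |
| Auxiliary matrices to be bounded | $R_t\cdots R_1$ | a second recurrence | none |

Our tools are classical. The adjoint dynamics of orthogonal complements is familiar from the theory of the QR algorithm (Watkins, 1982). Running a three-term recurrence backward is the device of Clenshaw (1955), and reading a residual as a perturbation of the matrix is standard backward error analysis (Wilkinson, 1965). Lemmas 3.3 and 3.5 use discrete Wronskians (Teschl, 2000). What is new, as far as we know, is their combination for the noisy iteration (1). No result from these sources is assumed below.

## 3 ANALYSIS

Let $u_1,\dots,u_n$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$. Put $U_j=[u_1,\dots,u_j]$ and $U_{-j}=[u_{j+1},\dots,u_n]$, and let $\Lambda_j,\Lambda_{-j}$ be the corresponding diagonal matrices of eigenvalues. Norms are Euclidean or spectral. Write

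$$\lambda_j^+=\frac{\lambda_j+\sqrt{\lambda_j^2-4\beta}}2,\qquad \rho=\frac{\lambda_k-2\sqrt\beta}{\lambda_k}.$$

We take $p<n$, since otherwise the error is zero. For a column-orthonormal $X\in\mathbb R^{n\times p}$ and $j\le p$, the largest principal angle is given by $\sin\theta(X,U_j)=\|U_j^\top(I-XX^\top)\|$. Equivalently,

$$\sin\theta(X,U_j)=\max_{0\ne w\perp X}\frac{\|U_j^\top w\|}{\|w\|},\qquad \tan\theta(X,U_j)=\max_{0\ne w\perp X}\frac{\|U_j^\top w\|}{\|U_{-j}^\top w\|}.\tag{2}$$

Let $\theta_0=\theta(X_0,U_q)$. We allow any start with $\theta_0<\pi/2$, which holds almost surely for the Gaussian start of Xu (2023). As (1) presupposes, $R_1,\dots,R_{T-1}$ are invertible. The noise may depend on the iterates in any way.

### 3.1 Main Results

**Theorem 3.1** *Let $k\le q\le p$, $T\ge1$ and $\lambda_q>2\sqrt\beta\ge\lambda_{q+1}$. Suppose that, for $0\le t<T$,*

$$\|U_{-q}^\top\xi_t\|\le\frac{\sqrt\beta\,\sin\theta_0}{2(T-t)T}\Big(\frac{\sqrt\beta}{\lambda_k^+}\Big)^t,\qquad \|U_q^\top\xi_t\|\le\frac{\lambda_q^+\cos\theta_0}{16(T-t)T}\Big(\frac{\lambda_q^+}{\lambda_k^+}\Big)^t.\tag{3}$$

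*Then*

$$\sin\theta(X_T,U_k)\le12\Big(\frac{\sqrt\beta}{\lambda_k^+}\Big)^T\tan\theta_0.\tag{4}$$

*In particular, $\sin\theta(X_T,U_k)<\epsilon$ if $T>\frac1{\sqrt{2\rho}}\log\frac{12\tan\theta_0}{\epsilon}$.*

**Remark 1** Theorem 3.1 of Xu (2023) assumes

$$\|\xi_t\|=O\bigg(\frac{\sqrt\beta\,\sin\theta_0}{(T-t+1)T}\Big(\frac{\sqrt\beta}{\lambda_1^+}\Big)^t\bigg),\qquad \|U_q^\top\xi_t\|=O\bigg(\frac{\lambda_q^+\cos\theta_0}{(T-t+1)T}\Big(\frac{\lambda_q^+}{\lambda_1^+}\Big)^t\bigg),$$

and concludes that $\sin\theta(X_T,U_k)<\epsilon$ for $T=\Theta(\rho^{-1/2}\log\frac{\tan\theta_0}\epsilon)$. The $O(\cdot)$ stands for small absolute constants. The values used in that proof (Eqs. (9)–(10) and the proof of Lemma 3.8 there) amount to $1/2$ and $1/32$, and lead to (4) with $16$ in place of $12$. Since $\|U_{-q}^\top\xi_t\|\le\|\xi_t\|$ and $\lambda_k^+\le\lambda_1^+$, these hypotheses imply (3). So Theorem 3.1 contains Xu's upper bound, constants included.

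The next statement supplies the lower bound in $\Theta(\cdot)$.

**Proposition 3.2** *In the setting of Theorem 3.1, let $\xi_t\equiv0$, $\lambda_1=\dots=\lambda_k\le4\sqrt\beta$ and $\lambda_{q+1}=\dots=\lambda_n=2\sqrt\beta$. If $\sin\theta(X_T,U_k)<\epsilon\le\frac12$, then*

$$T\ge\frac1{2\sqrt\rho}\log\frac{\tan\theta(X_0,U_k)}{2\epsilon}.$$

**Remark 2** A Gaussian start has $\theta(X_0,U_k)>0$ almost surely, which gives Xu's lower bound $\Omega(\rho^{-1/2}\log\frac1\epsilon)$. The dependence on $\theta_0$ is also sharp, because $X_0=[u_1\cos\theta_0+u_n\sin\theta_0,\,u_2,\dots,u_p]$ has $\theta(X_0,U_k)=\theta(X_0,U_q)=\theta_0$. Some upper bound on $\lambda_k/\sqrt\beta$ is necessary, since by (4) one iteration suffices when this ratio is large enough.

### 3.2 Proof of Theorem 3.1

We define the backward sequence, show that it ends orthogonal to $X_0$, and bound its trailing and leading components. Inserting these bounds into (3) finishes the proof.

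Dividing $A$, $\xi_t$ and $R_t$ by $\sqrt\beta$ leaves every $X_t$ unchanged, so we may assume $\beta=1$. Then $\lambda_j=\lambda_j^++1/\lambda_j^+$. The number $\lambda_j^+$ is real and greater than $1$ for $j\le q$, and it lies on the complex unit circle for $j>q$.

Fix a unit vector $w\perp X_T$. By (2), it suffices to bound $\|U_k^\top w\|$. Starting from $w_T=0$ and $w_{T-1}=w$, and writing $f_t=X_t\xi_t^\top w_t$, define

$$w_{t-1}=Aw_t-w_{t+1}+f_t\quad(1\le t<T),\qquad v=\tfrac12Aw_0-w_1+f_0.\tag{5}$$

The noise will be measured by $S_\mu=\sum_{t=0}^{T-1}\mu^t\|f_t\|$, which is nondecreasing in $\mu\ge1$.

**Lemma 3.3** $v\perp X_0$.

**Proof** We claim that $w_{t+1}^\top X_t=w_t^\top X_{t+1}R_{t+1}$ for $0\le t<T$. Both sides vanish at $t=T-1$. If the claim holds at some $t\ge1$, then (5), the identity $f_t^\top X_t=w_t^\top\xi_t$ and (1) give

$$w_{t-1}^\top X_t=w_t^\top(AX_t+\xi_t-X_{t+1}R_{t+1})=w_t^\top X_{t-1}R_t^{-1},$$

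which is the claim at $t-1$. The claim at $t=0$ gives $v^\top X_0=w_0^\top(\frac12AX_0+\xi_0-X_1R_1)=0$. □

**Lemma 3.4** *We have $\|U_{-q}^\top v\|\le1+S_1$, and $\|U_{-q}^\top w_t\|\le(T-t)(1+S_1)$ for $0\le t<T$.*

**Proof** The matrix $D=\mathrm{diag}(\lambda_{q+1}^+,\dots,\lambda_n^+)$ is unitary, and $D+D^{-1}=2\operatorname{Re}D=\Lambda_{-q}$. Put $y_t=U_{-q}^\top w_t$ and $z_t=Dy_t-y_{t+1}$. Then (5) gives

$$z_{t-1}=D(z_t+U_{-q}^\top f_t),\qquad U_{-q}^\top v=\operatorname{Re}z_0+U_{-q}^\top f_0.$$

Since $\|z_{T-1}\|\le1$, we get $\|z_t\|\le1+\sum_{s>t}\|f_s\|$, and the first bound follows. The second follows from $\|y_t\|\le\|y_{t+1}\|+\|z_t\|$ and $y_T=0$. □

**Lemma 3.5** *If $j\le q$ and $1\le\mu\le\lambda_j^+$, then for $0\le t<T$,*

$$\|U_j^\top w_t\|\le2(T-t)\,\mu^{-t-1}\big(\|U_j^\top v\|+S_\mu\big).$$

**Proof** Put $a_t=\|U_j^\top w_t\|$, $c_t=(\mu^t+\mu^{-t})/2$ and $W_t=c_{t+1}a_t-c_ta_{t+1}$. Note that $c_{t+1}+c_{t-1}=2c_1c_t$ and $\|U_j^\top Aw_t\|\ge\lambda_ja_t\ge2c_1a_t$. Multiplying (5) by $U_j^\top$ and using the triangle inequality therefore gives

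$$W_0=c_1a_0-a_1\le\|U_j^\top v\|+\|f_0\|,$$

$$W_t-W_{t-1}=c_t(2c_1a_t-a_{t-1}-a_{t+1})\le\mu^t\|f_t\|\qquad(1\le t<T).$$

Hence $W_t\le\|U_j^\top v\|+S_\mu$. As $c_{t+1}\ge c_t$ and $c_{t+1}\ge\mu^{t+1}/2$,

$$a_t-a_{t+1}\le W_t/c_{t+1}\le2\mu^{-t-1}\big(\|U_j^\top v\|+S_\mu\big).$$

Sum these inequalities from $t$ to $T-1$ and use $a_T=0$. □

To finish, let $S=S_{\lambda_k^+}$ and $K=(1+S)\tan\theta_0+S$. By Lemma 3.3, (2) and Lemma 3.4,

$$\|U_k^\top v\|\le\|U_q^\top v\|\le\|U_{-q}^\top v\|\tan\theta_0\le(1+S_1)\tan\theta_0.\tag{6}$$

Since $S_1\le S_{\lambda_q^+}\le S$, Lemma 3.5 with $\mu=\lambda_j^+$ gives

$$\|U_j^\top w_t\|\le2(T-t)(\lambda_j^+)^{-t-1}K\qquad\text{for }j\in\{k,q\}.\tag{7}$$

Moreover,

$$\|f_t\|=\|\xi_t^\top w_t\|\le\|U_{-q}^\top\xi_t\|\,\|U_{-q}^\top w_t\|+\|U_q^\top\xi_t\|\,\|U_q^\top w_t\|.\tag{8}$$

Inserting (3), Lemma 3.4 and (7) with $j=q$ into (8), we obtain

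$$(\lambda_k^+)^t\|f_t\|\le\frac1T\Big(\tfrac12(1+S)\sin\theta_0+\tfrac18K\cos\theta_0\Big).$$

Summing over $t$ yields

$$S\le\tfrac58(1+S)\sin\theta_0+\tfrac18S\le\tfrac58\sin\theta_0+\tfrac34S.$$

Thus $S\le\frac52\sin\theta_0$ and $K\le6\tan\theta_0$. Now (7) with $j=k$ and $t=T-1$ gives $\|U_k^\top w\|\le12(\lambda_k^+)^{-T}\tan\theta_0$, which proves (4).

For the iteration count, write $\lambda_k^+=e^\omega$, so that $\lambda_k=2\cosh\omega$. Then $\rho=1-1/\cosh\omega\le\log\cosh\omega\le\omega^2/2$, and hence $(\lambda_k^+)^{-T}\le e^{-T\sqrt{2\rho}}$. □

### 3.3 Proof of Proposition 3.2

Again take $\beta=1$. Every eigenvalue is now at least $2$, so $\lambda_j=2\cosh\omega_j$ with $\omega_j\ge0$. Let $M_t=\sum_j\cosh(t\omega_j)u_ju_j^\top\succeq I$. Since $M_0=I$, $M_1=A/2$ and $M_{t+1}=AM_t-M_{t-1}$, induction on (1) gives $X_tR_t\cdots R_1=M_tX_0$. In particular, every $R_t$ is invertible.

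If $v\perp X_0$, then $w=M_T^{-1}v\perp X_T$. This vector satisfies $\|U_k^\top w\|\ge e^{-T\omega_k}\|U_k^\top v\|$ and $\|U_{-k}^\top w\|\le\|U_{-k}^\top v\|$. By (2),

$$2\epsilon\ge\tan\theta(X_T,U_k)\ge e^{-T\omega_k}\tan\theta(X_0,U_k).$$

Finally, $\omega_k^2/2\le\cosh\omega_k-1=\rho\cosh\omega_k\le2\rho$, so $\omega_k\le2\sqrt\rho$. □

## 4 APPLICATION TO NON-DECAYING NOISE

Lemmas 3.3–3.5 and inequalities (6) and (8) assume nothing about the size of the noise. They can therefore be used under conditions that do not depend on $t$.

**Theorem 4.1** *In Theorem 3.1, replace (3) by $\|U_{-q}^\top\xi_t\|\le\eta$ and $\|U_q^\top\xi_t\|\le\eta\cos\theta_0$, where $\eta\le\sqrt\beta/(8T^2)$. Then*

$$\sin\theta(X_T,U_k)\le4\Big(\frac{\sqrt\beta}{\lambda_k^+}\Big)^T\tan\theta_0+\frac{16\,\eta}{\lambda_k-2\sqrt\beta}.$$

**Proof** Take $\beta=1$. Insert Lemma 3.4, Lemma 3.5 with $j=q$ and $\mu=1$, and (6) into (8). This gives $\|f_t\|\le\eta(T-t)(3+5S_1)$. Summing, $S_1\le(3+5S_1)/8$, so $S_1\le1$ and $\|f_t\|\le8\eta(T-t)$. By (6) and Lemma 3.5 with $j=k$, $\mu=\lambda_k^+$ and $t=T-1$,

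$$\|U_k^\top w\|\le4\mu^{-T}\tan\theta_0+16\eta\sum_{i\ge1}i\mu^{-i}.$$

The last sum equals $\mu/(\mu-1)^2=1/(\lambda_k-2)$. □

For $\lambda_k\le4\sqrt\beta$ and $L=\log(2+\tan\theta_0/\epsilon)$, accuracy $\epsilon$ is thus reached in $O(L/\sqrt\rho)$ iterations with $\eta$ a small constant multiple of $(\lambda_k-2\sqrt\beta)\min\{\epsilon,L^{-2}\}$. This is a momentum counterpart of the wide-gap bound of Balcan et al. (2016). For $p=k$, the result of Aguié et al. (2026) is stronger, as it has no term $L^{-2}$.

## 5 CONCLUSIONS

Xu's theorem follows from tracking one vector of the orthogonal complement backward in time. The QR factors cancel in the identity that preserves orthogonality, so they never have to be estimated, and $\lambda_1$ drops out of the noise conditions. The start enters only through $v\perp X_0$, so the case $p>k$ needs no separate machinery. We have not determined whether the restriction $\eta\le\sqrt\beta/(8T^2)$ in Theorem 4.1 can be relaxed when $q>k$.
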